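\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{illus}{Illustration}[section]
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\NIC}{\mathrm{NIC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\eps}{\epsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\section*{Testing Stationarity of Gaussian Long Memory Series using Basis Autoregressions of Growing Order}
\end{center}

\begin{abstract}
One way to test a series for stationarity is to expand the coefficients of an autoregression in basis functions of time, select the order $p$ by an information criterion, and refer the likelihood ratio to a chi-squared distribution. We determine when this is valid for a stationary series that need not be autoregressive. The series is Gaussian with mean zero, memory parameter $0\le d<1/2$ and a smooth short memory part. The basis is fixed, the fitted innovation variance is constant, and $p\to\infty$ with $p\le T^\tau$ for some $\tau<1$. We expand the conditional likelihood ratio into a Gaussian term, a negative Bartlett term and a positive long memory term. The chi-squared level is asymptotically correct if and only if $p\ll T^{2/3}$ and, in addition, $p\gg T^{(8d-2)/(8d-1)}$ when $d>1/4$, or $p\gg\log^2T$ when $d=1/4$. For $d>0$ the nonstationary information criterion selects $p$ of order $\sqrt T$. The probability of false rejection then tends to the nominal level if $d<3/8$, and to one if $d>3/8$. The same thresholds hold for the score test, which does not depend on the link function. Holding the sum of the autoregressive coefficients constant in time restores the level for every $0\le d<1/2$ and every diverging $p\ll T^{2/3}$. For $p=O(\sqrt T)$ this costs no power against local moving average alternatives.

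\textbf{Keywords}: Tests of stationarity; Time varying autoregression; Long range dependence; Wilks' theorem; Model selection; Rosenblatt process
\end{abstract}

\section{Introduction}

Whether a series may be treated as second order stationary is one of the first questions in a time series analysis. Locally stationary processes (Dahlhaus, 1997) supply natural alternatives. Ganguly and Craigmile (2021) make them practical by writing each time varying parameter as a transformed linear combination of basis functions. In these \textit{locally stationary basis} (LSB) models, stationarity means that the nonconstant basis functions have zero coefficients, and it can be tested by a likelihood ratio.

Their Theorem 4.1 states a chi-squared limit for a correctly specified model of fixed dimension. Their analysis of an electroencephalogram uses the test in a different way. There an autoregression (AR) serves as an approximation, and its order, 18, is chosen by the nonstationary information criterion (NIC). Their framework also admits long range dependence, which no finite autoregression reproduces and which is easily mistaken for nonstationarity. This raises the question of when a rejection by such a test can be trusted.

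Earlier work does not answer it. For time varying autoregressions of fixed order, the score test is due to Kay (2008) and the likelihood ratio test to Rudoy et al.\ (2011). Theory for growing order, from Berk (1974) to the stability tests of Gupta and Seo (2023) and Ding and Zhou (2023), typically assumes short memory and a condition such as $p^3/T\to0$. Poskitt (2007) studies the estimation of long autoregressions fitted to fractional processes. For independent data, the exponent $2/3$ in Wilks' theorem appears in Portnoy (1988) and He et al.\ (2021). Periodogram tests of stationarity that allow long memory have Gaussian limits for $d<1/4$ (Preu{\ss} and Vetter, 2013) or $d<1/8$ (Sen et al., 2016). For larger $d$ these authors turn to a bootstrap that estimates $d$.

We answer the question for mean zero Gaussian series with $0\le d<1/2$ and a smooth short memory part. We use a fixed basis, a constant fitted variance, and diverging orders $p\le T^\tau$ with $\tau<1$. There are three findings.
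\begin{enumerate}
\item For $d>1/4$ the test has the correct asymptotic level if and only if
\[
T^{(8d-2)/(8d-1)}\ll p\ll T^{2/3}.
\]
Below this window it rejects a stationary series with probability tending to one, and above it with probability tending to zero. We obtain the limit laws at both ends, and the corresponding result for $d\le1/4$.
\item For $d>0$ the order selected by NIC gives the correct level if and only if $d<3/8$. For $d>3/8$ the test finds nonstationarity that is not there, with probability tending to one.
\item One linear constraint per nonconstant basis function removes the lower end of the window. The resulting test uses least squares and chi-squared quantiles, needs no estimate of $d$, and remains valid after selection by NIC.
\end{enumerate}
The likelihood ratio results concern the conditional likelihood with the identity link. For the partial autocorrelation link of Ganguly and Craigmile we treat the score test.

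Section~\ref{sec:model} defines the statistics. Section~\ref{sec:test} gives their large sample theory and the effect of model selection. Section~\ref{sec:fix} introduces the constrained test, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Supplementary Material that follows.

\section{Locally stationary basis autoregressions}\label{sec:model}

We observe $X_{1-P},\dots,X_T$ and condition on the first $P$ values, where $P$ is the largest order under consideration. Let $w_0=1,w_1,\dots,w_q$ be functions on $[0,1]$.

\begin{definition}\label{def:model}
The \textbf{LSB-AR($p$) working model} with identity link is
\begin{equation}\label{eq:model}
X_t=\sum_{j=1}^p a_j(t/T)X_{t-j}+e_t,\qquad a_j(u)=\sum_{l=0}^q a_{lj}w_l(u),\qquad t=1,\dots,T,
\end{equation}
where the $a_{lj}$ are unrestricted and the $e_t$ are independent centered normal variables with a common unknown variance.
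\end{definition}

We do not assume that this model is true. Let $\RSS_{p,q}$ be the residual sum of squares of its least squares fit, so that $\RSS_{p,0}$ belongs to the constant coefficient fit. The likelihood ratio and score statistics for constant coefficients are
\[
\Lambda=T\log\frac{\RSS_{p,0}}{\RSS_{p,q}},\qquad
\Lambda^{S}=T\left(1-\frac{\RSS_{p,q}}{\RSS_{p,0}}\right).
\]
The test of nominal level $\alpha\in(0,1)$ rejects when the statistic exceeds $\chi^2_{1-\alpha;pq}$, the $1-\alpha$ quantile of the chi-squared law with $pq$ degrees of freedom. We write $z_\alpha$ for the corresponding normal quantile, and $a_T\ll b_T$ for $a_T/b_T\to0$.

We use the following assumptions, in which $B$ is the backshift operator.
\begin{enumerate}
\item[] (AL) $X_t=\psi(B)\eps_t$, where the $\eps_t$ are independent $\mathcal N(0,\sigma^2)$ and $\psi(z)=(1-z)^{-d}\psi_*(z)$ with $0\le d<1/2$. The function $\psi_*$ is analytic in the open unit disk, with real coefficients and $\psi_*(0)=1$. On the closed disk it has no zeros and is H\"older continuous with exponent $\nu\in(1/2,1)$.
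\item[] (AB) The number $q\ge1$ is fixed, and $w_0=1,w_1,\dots,w_q$ are Lipschitz and orthonormal in $L^2[0,1]$.
\item[] (AP) $P=\lfloor T^\tau\rfloor$ for a fixed $\tau\in(2/3,1)$. A nonrandom order $p=p_T$ satisfies $p\le P$ and $p\to\infty$.
\end{enumerate}
Assumption (AL) covers all causal invertible Gaussian ARMA processes and their fractional integrals of order $d$. Orthonormality is no restriction, since only the span of the basis matters.

Ganguly and Craigmile expand the logits of the rescaled partial autocorrelation curves in the basis, in place of the curves $a_j(u)$. This does not change the score test.

\begin{lemma}[Other links]\label{lem:link}
Suppose that in \eqref{eq:model} the vector $(a_j(u))_{j\le p}$ is replaced by its image under a diffeomorphism from $\mathbb R^p$ onto the causal AR($p$) region. If the least squares AR($p$) fit is causal, the score statistic formed with the conditional information equals $\Lambda^S$. Under (AL) and (AP) this fit is causal with probability tending to one if $p\ll T^{2/3}$. The same holds at any random order $\widehat p$ with $\widehat p/\sqrt T\xrightarrow{P}c\in(0,\infty)$.
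\end{lemma}

The partial autocorrelation link is such a diffeomorphism (Barndorff-Nielsen and Schou, 1973).

\section{Testing for departures from stationarity}\label{sec:test}

\subsection{Large sample theory}

Two effects move $\Lambda$ away from the chi-squared law. The first comes from the dimension. Put $K(u,v)=\sum_{l=0}^qw_l(u)w_l(v)$, $n(u)=K(u,u)$ and
\[
c_w=\int_0^1n(u)^2\,du-\frac12\int_0^1\!\!\int_0^1K(u,v)^3\,du\,dv-\frac{(q+1)^2}{2}.
\]
The second comes from long memory. A filter of order $p$ cannot resolve frequencies below $1/p$, so part of the spectral pole survives in the residuals. Slow swings in the size of this part look like a drift in the coefficients. The scale of this effect is
\[
\ell=\begin{cases}0,&d<1/4,\\ \log T,&d=1/4,\\ (T/p)^{4d-1},&d>1/4.\end{cases}
\]
To describe its law, set $R=0$ for $d<1/4$, and otherwise
\[
R=\frac{\Gamma(1-d)^2}{(1-2d)\,\Gamma(d)^2\,\Gamma(1-2d)^2}\sum_{l=1}^q\zeta_l^2 .
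\]
For $d=1/4$ the $\zeta_l$ are independent $\mathcal N(0,4)$. For $d>1/4$ we take $\zeta_l=\int_0^1w_l\,d\mathcal R$, where $\mathcal R$ is the Rosenblatt process of index $2d$ with $\var\mathcal R(1)=1/\{d(4d-1)\}$. For $d\ge1/4$ we have $R>0$ almost surely, and the law of $R$ does not depend on $\psi_*$.

\begin{theorem}[Expansion]\label{thm:exp}
Under (AL), (AB) and (AP), we have $c_w>0$ and
\[
\Lambda=pq+\sqrt{2pq}\;\xi_T+\ell R_T-c_w\frac{p^2}{T}+o_P\!\left(\sqrt p+\ell+\frac{p^2}{T}\right).
\]
Here $(\xi_T,R_T)$ converges in law to $(\xi,R)$, where $\xi$ is standard normal and independent of $R$. The same expansion holds for $\Lambda^S$ with $c_w+q^2/2$ in place of $c_w$.
\end{theorem}

\begin{corollary}[Range of validity]\label{cor:window}
Under (AL), (AB) and (AP), the probability that $\Lambda>\chi^2_{1-\alpha;pq}$ tends to $\alpha$ if and only if
\[
p\ll T^{2/3}\qquad\text{and}\qquad p\gg
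\begin{cases}1,&d<1/4,\\ \log^2T,&d=1/4,\\ T^{(8d-2)/(8d-1)},&d>1/4.\end{cases}
\]
More precisely, suppose that $p/T^{2/3}\to x$ and $\ell/\sqrt p\to y$ in $[0,\infty]$. Then at most one of $x$ and $y$ is nonzero, and the rejection probability tends to
\begin{equation}\label{eq:size}
\Pr\left\{\xi+\frac{yR-c_wx^{3/2}}{\sqrt{2q}}>z_\alpha\right\}.
\end{equation}
This is zero for $x=\infty$ and one for $y=\infty$. The same holds for $\Lambda^S$, with $c_w+q^2/2$ in place of $c_w$.
\end{corollary}

\begin{illus}
For linear parameter curves, $q=1$ and $w_1(u)=\sqrt3(2u-1)$. Then $\int n^2=24/5$ and $\iint K^3=4$, so $c_w=4/5$. For any basis, the exponent at the lower end of the window is $2/7$ at $d=0.3$, $1/2$ at $d=3/8$ and $8/13$ at $d=0.45$. It tends to $2/3$ as $d\to1/2$. Hence no fixed power of $T$ is a valid order for all $d$, whereas $p=\lfloor T^{2/3}/\log T\rfloor$ is valid for each $0\le d<1/2$.
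\end{illus}

\subsection{Model selection}

Up to an additive constant, the NIC of model \eqref{eq:model} with $q'$ nonconstant basis functions is
\[
\NIC(p,q')=\frac12\log\frac{\RSS_{p,q'}}{T}+\frac{p(q'+1)}{T}.
\]
Let $(\widehat p,\widehat q)$ minimize it over $1\le p\le P$ and $q_0\le q'\le q_1$, where $0\le q_0\le q_1$ are fixed. The case $q_0=q_1=0$ is AIC for constant coefficient fits. Ganguly and Craigmile search over models with at least two basis functions, which corresponds to $q_0=1$.

\begin{theorem}[Level after selection]\label{thm:nic}
Suppose that (AL) holds with $d>0$, that (AB) holds for all the basis functions used, and that $P$ is as in (AP).
\begin{enumerate}
\item[(a)] $\Pr(\widehat q=q_0)\to1$ and $\widehat p/\sqrt T\xrightarrow{P}d/\sqrt{q_0+1}$.
\item[(b)] Let $\widehat p$ be this or any other random order with $\widehat p/\sqrt T\xrightarrow{P}c\in(0,\infty)$. Compute $\Lambda$ or $\Lambda^S$ at order $\widehat p$ with $q\ge1$ nonconstant basis functions, and compare it with $\chi^2_{1-\alpha;\widehat pq}$. The rejection probability tends to
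\[
\begin{cases}
\alpha,&d<3/8,\\
\Pr\{\xi+R/(c\sqrt{2q})>z_\alpha\}\in(\alpha,1),&d=3/8,\\
1,&d>3/8.
\end{cases}
\]
\end{enumerate}
\end{theorem}

When $q_0\ge1$, part (a) shows that part (b) applies to the test computed in the selected model $(\widehat p,\widehat q)$. As in Shibata (1980), the criterion balances approximation error against estimation error, and so aims at prediction. For $d\ge3/8$ the order that results is too small for testing.

\section{A test that allows for long range dependence}\label{sec:fix}

The proof of Theorem~\ref{thm:exp} shows that the term $\ell R_T$ comes from one direction per basis function, namely the sum of the coefficients. This suggests requiring $\sum_ja_j(u)$ to be constant in $u$. Equivalently, we fit
\begin{equation}\label{eq:constrained}
X_t=\sum_{j=1}^pa_{0j}X_{t-j}+\sum_{l=1}^q\sum_{j=1}^{p-1}a'_{lj}\,w_l(t/T)\,(X_{t-j}-X_{t-j-1})+e_t .
\end{equation}
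Let $\RSS^\nabla$ be the residual sum of squares and put $\Lambda^\nabla=T\log(\RSS_{p,0}/\RSS^\nabla)$. The constrained test rejects when $\Lambda^\nabla>\chi^2_{1-\alpha;(p-1)q}$.

Separating the sum of the coefficients from the coefficients of the differences is familiar from unit root testing (Said and Dickey, 1984). It helps here for a reason that Hosking (1996) observed at fixed lags: the non-Gaussian part of the sample autocovariances is common to all lags.

\begin{theorem}[Level]\label{thm:fix}
Under (AL), (AB) and (AP),
\[
\Lambda^\nabla=pq+\sqrt{2pq}\;\xi_T-c_w\frac{p^2}{T}+o_P\!\left(\sqrt p+\frac{p^2}{T}\right).
\]
Thus for every $0\le d<1/2$ the constrained test has rejection probability tending to $\alpha$ if and only if $p\ll T^{2/3}$. The limit is also $\alpha$ at any random order with $\widehat p/\sqrt T\xrightarrow{P}c\in(0,\infty)$, which includes the NIC order when $d>0$.
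\end{theorem}

For power, consider the locally stationary alternatives
\begin{equation}\label{eq:alt}
X_t^\dagger=X_t+\vartheta\sum_{k=1}^{k_0}b_k(t/T)X_{t-k},\qquad \vartheta=\frac{p^{1/4}}{\sqrt T},
\end{equation}
where $k_0$ is fixed and the $b_k$ are Lipschitz on $[-1,1]$.

\begin{theorem}[Local power]\label{thm:power}
Assume (AL), (AB), (AP) and $p=O(\sqrt T)$. For the data \eqref{eq:alt}, the statistic $(\Lambda^\nabla-pq)/\sqrt{2pq}$ is asymptotically normal with variance one and mean
\[
\frac1{\sqrt{2q}}\sum_{l=1}^q\sum_{k=1}^{k_0}\left(\int_0^1w_l(u)b_k(u)\,du\right)^2 .
\]
If $\ell\ll\sqrt p$, so that the unconstrained test is valid, then $(\Lambda-pq)/\sqrt{2pq}$ has the same limit.
\end{theorem}

This power does not depend on $d$ or $\psi_*$. Since $p$ may diverge arbitrarily slowly, the constrained test has nontrivial power at rates arbitrarily close to $T^{-1/2}$ whenever the displayed mean is nonzero.

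\section{Discussion}\label{sec:disc}

For the series considered here, the chi-squared calibration survives far beyond the fixed order setting in which it was derived. It fails in two opposite directions, and for strong memory NIC leads to the failure that produces false rejections. Fitting \eqref{eq:constrained} in place of \eqref{eq:model} avoids this at the cost of $q$ degrees of freedom.

The results are asymptotic for a fixed law of the series, and we do not claim uniformity as $d\to1/2$. They do not by themselves cast doubt on the electroencephalogram analysis of Ganguly and Craigmile, whose statistic is more than twenty times its degrees of freedom. We have not treated the likelihood ratio under a nonlinear link, where the curvature of the link may add further terms. An unknown mean, a time varying scale curve, a growing basis and non-Gaussian innovations are also outside our theorems.

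\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\section*{Supplementary Material}
\end{center}

\section{Notation}

The statistics are scale invariant, so we take $\sigma=1$. We orthonormalize the basis for the inner product $T^{-1}\sum_{t=1}^T$. This preserves its span and $w_0=1$, and changes each $w_l$ by $O(1/T)$ in Lipschitz norm. We write $w_{lt}=w_l(t/T)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_2$ is the normalized $L^2$ norm on the circle. Constants $C$ do not depend on $T$ or on $1\le p\le P$. Put
\[
L=\log(2p),\qquad \rho=L+\ell,\qquad \delta=(p\rho/T)^{1/2}.
\]
Then $(p+\rho)/T\le C\delta^2$. Since $d<1/2$ and $\tau<1$, there is $\eta_0>0$ with $\delta\le CT^{-\eta_0}$ for all $p\le P$.

We write $Y\prec y$ or $Y=O_\prec(y)$ if $(E|Y|^k)^{1/k}\le C_{k,\eta}T^\eta y$ for all $k\ge1$ and $\eta>0$. By Gaussian hypercontractivity, $E|Y|^2\le Cy^2$ implies $|Y|\prec y$ for a vector $Y$ in a Wiener chaos of bounded order. The relation is preserved by products and by maxima over polynomially many terms. In particular, a term $O_\prec(\delta y)$ is $o_P(y)$ simultaneously for all $p\le P$.

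Let $F_m(\lambda)=m/(1+m|\lambda|)^2$, extended periodically from $[-\pi,\pi]$. It is comparable to the Poisson kernel of radius $e^{-1/m}$. The semigroup property of that kernel and the relation $|\omega|^{-2d}\asymp\mathrm{Re}\,(1-e^{i\omega})^{-2d}$ give
\begin{equation}\label{eq:poisson}
\int F_T\le2,\qquad F_T*F_p*F_p\le CF_p,\qquad \int F_T(\lambda+\omega)|\omega|^{-2d}d\omega\le C(|\lambda|+1/T)^{-2d}.
\end{equation}
Suppose that $Y_t$ is a finite sum of products of two stationary linear filters of $\eps$. Let $f(\lambda,\omega)$ be the corresponding sum of products of transfer functions. For Lipschitz $v$, summation by parts gives $|\sum_{t=1}^Tv(t/T)e^{it\lambda}|^2\le CTF_T(\lambda)$. The isometry for double Wiener--It\^o integrals then gives
\begin{equation}\label{eq:var}
\var\Big\{T^{-1/2}\sum_{t=1}^Tv(t/T)Y_t\Big\}\le C\iint F_T(\lambda+\omega)|f(\lambda,\omega)|^2\,d\lambda\,d\omega .
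\end{equation}

\section{Finite predictors}

Let $\phi_m(B)X_t$ be the error of the best linear predictor of $X_t$ from $m$ past values, and let $\sigma_m^2$ be its variance. The polynomial $\phi_m$ has no zeros in the closed unit disk. Results of the following kind are known (see Inoue, 2002, for part (i) for ARFIMA processes). We give a proof under (AL).

\begin{lemma}\label{lem:pred}
\begin{enumerate}
\item[(i)] $\sigma_m^2=1+\{d^2+o(1)\}/m$ as $m\to\infty$.
\item[(ii)] $\phi_m(1)\sim m^{-d}\,\Gamma(1-d)/\{\Gamma(1-2d)\psi_*(1)\}$.
\item[(iii)] Uniformly in $m\ge0$ and $|\lambda|\le\pi$, we have $|\phi_m(e^{i\lambda})|\asymp\{|\lambda|+1/(m+1)\}^d$, and the derivative in $\lambda$ is at most $Cm\{|\lambda|+1/(m+1)\}^d$ in modulus.
\item[(iv)] The coefficients of $\phi_m$ have bounded absolute sum.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $\psi_*=1$, and write $\pi_m$ and $s_m$ for $\phi_m$ and $\sigma_m$. For $d=0$ we have $\pi_m=s_m=1$. For $d>0$, Hosking (1981) shows that the partial autocorrelations are $d/(k-d)$ and that $\pi_m(z)=1-\sum_{j=1}^m\pi_{m,j}z^j$, where
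\[
\pi_{m,j}=-\binom mj\frac{\Gamma(j-d)\Gamma(m-d-j+1)}{\Gamma(-d)\Gamma(m-d+1)}\asymp j^{-1-d}\Big(\frac m{m-j+1}\Big)^d .
\]
The products $s_m^{-2}=\prod_{k>m}\{1-d^2/(k-d)^2\}$ and $\pi_m(1)=\prod_{k\le m}\{1-d/(k-d)\}$ give (i) and (ii). Positivity of the $\pi_{m,j}$ and of $\pi_m(1)$ gives (iv). In the identity $\pi_m(e^{i\lambda})=\pi_m(1)+\sum_j\pi_{m,j}(1-e^{ij\lambda})$, the bound $|1-e^{ij\lambda}|\le\min(2,j|\lambda|)$ gives the upper estimate in (iii). Taking real parts and keeping $j\le\pi/|\lambda|$ gives the lower estimate.

For general $\psi_*$, take integers $r=o(m)$ with $r^{-\nu}=o(m^{-1/2})$. The Fej\'er means $u_r$ of $1/\psi_*$ and $v_r$ of $\psi_*$ have degree at most $r$, constant term one, and uniform error $o(m^{-1/2})$. Every polynomial $\varphi$ with $\varphi(0)=1$ satisfies $\|\varphi\psi\|_2^2=1+\|\varphi\psi-1\|_2^2$. Use $\varphi=\pi_{m-r}u_r$ as a trial predictor for $X$, and $\phi_mv_r$ as a trial predictor for the pure fractional process. This gives
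\[
(s_{m+r}^2-1)^{1/2}-o(m^{-1/2})\le(\sigma_m^2-1)^{1/2}\le\|\varphi\psi-1\|_2\le(s_{m-r}^2-1)^{1/2}+o(m^{-1/2}).
\]
Hence (i) holds, and by orthogonality $\|(\varphi-\phi_m)\psi\|_2^2=\|\varphi\psi\|_2^2-\sigma_m^2=o(1/m)$.

The polynomials $z^k\pi_k(1/z)/s_k$ are orthonormal for the weight $|1-e^{i\lambda}|^{-2d}\asymp|\psi|^2$. Expanding $\varphi-\phi_m$ in them yields, uniformly in $\lambda$,
\[
|(\varphi-\phi_m)(e^{i\lambda})|\le o(m^{-1/2})\Big\{\sum_{k\le m}|\pi_k(e^{i\lambda})|^2\Big\}^{1/2}=o(1)\,(|\lambda|+1/m)^d .
\]
This proves (ii) and the first part of (iii). Since $|\psi|$ is bounded below, the coefficients of $\varphi-\phi_m$ have Euclidean norm $o(m^{-1/2})$, and so absolute sum $o(1)$. Those of $u_r$ have bounded absolute sum by Bernstein's theorem, as $\nu>1/2$. This proves (iv).

Finally, $\phi_m$ is reproduced by convolution with $\sum_j\chi(j/m)e^{ij\lambda}$, where $\chi$ is smooth, compactly supported and equal to one on $[-1,1]$. The derivative of this kernel is $O\{m^2(1+m|\lambda|)^{-3}\}$, which gives the derivative bound.
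\end{proof}

Let $g_m(\lambda)=(\phi_m\psi)(e^{-i\lambda})/\sigma_m$, $r_m=g_m-1$ and $h_m=\phi_m(1)/\sigma_m$. Denote the moving average coefficients of $g_m$ and $r_m$ by $g_{m,i}$ and $r_{m,i}$; they vanish for $i<0$. Lemma~\ref{lem:pred} gives
\begin{equation}\label{eq:g}
\|r_m\|_2^2=2-\frac2{\sigma_m}\le\frac C{m+1},\quad h_m\asymp(m+1)^{-d},\quad |g_m(\lambda)|^2\le C+C\{(m+1)|\lambda|\}^{-2d}.
\end{equation}

\section{Comparison with white noise}

In this section and the next, $q=0$ is also allowed, except in Lemma~\ref{lem:white}(c). The variables
\[
Z_{t,j}=\phi_{p-j}(B)X_{t-j}/\sigma_{p-j},\qquad 0\le j\le p,
\]
are the Gram--Schmidt orthonormalization of $X_{t-p},\dots,X_t$. Those with $j\ge1$ span the lagged values. For $0\le l,l'\le q$ and $1\le j,k\le p$ put
\[
S_{lj}=T^{-1/2}\sum_tw_{lt}Z_{t,0}Z_{t,j},\qquad G_{lj,l'k}=T^{-1}\sum_tw_{lt}w_{l't}Z_{t,j}Z_{t,k}.
\]
Then $EG=I$ and
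\begin{equation}\label{eq:rss}
\RSS_{p,q}=\sigma_p^2\Big(\sum_tZ_{t,0}^2-S'G^{-1}S\Big).
\end{equation}
Let $U$ and $I+\Xi$ be defined like $S$ and $G$, with $\eps_{t-j}$ in place of $Z_{t,j}$, and write
\[
S=U+D,\qquad G=I+\Xi+\Delta.
\]
The entries of $D$ and $\Delta$ are $N_{0j}(w_l)$ and $T^{-1/2}N_{jk}(w_lw_{l'})$, where
\[
N_{jk}(v)=T^{-1/2}\sum_tv(t/T)(Z_{t,j}Z_{t,k}-\eps_{t-j}\eps_{t-k}).
\]
To isolate the effect of the pole, let $Y(v)=T^{-1/2}\sum_tv(t/T)(X_t^2-EX_t^2)$ if $d\ge1/4$, and $Y(v)=0$ otherwise. Define $N^\circ_{jk}$ by
\[
N_{jk}(v)=h_{p-j}h_{p-k}Y(v)+N^\circ_{jk}(v),
\]
and split $D=\widetilde D+D^\circ$ and $\Delta=\widetilde\Delta+\Delta^\circ$ accordingly.

\begin{lemma}\label{lem:pert}
We have $E|D^\circ|^2\le CL$, $E|\widetilde D|^2\le C\ell$, $E\|\Delta^\circ\|_F^2\le CpL/T$, $E\|\Delta\|_F^2\le C\delta^2$ and $EN_{00}(1)^2\le C\rho/p$.
\end{lemma}

\begin{proof}
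Let each of $j$ and $k$ either equal zero or be averaged uniformly over $\{0,\dots,p\}$. In both cases \eqref{eq:g} bounds the averages of $\|r_{p-j}\|_2^2$, $h_{p-j}^2$ and $|g_{p-j}(\lambda)|^2$ by $CL/p$, $Cp^{-2d}$ and $C+C(p|\lambda|)^{-2d}$. By \eqref{eq:poisson} and \eqref{eq:var}, $p^{1-4d}EY(v)^2\le C\ell$. So it suffices to show that the average of $EN^\circ_{jk}(v)^2$ is at most $CL/p$. We apply \eqref{eq:var} with
\[
f=e^{-ij\lambda-ik\omega}\{g_{p-j}(\lambda)g_{p-k}(\omega)-1\}-1_{\{d\ge1/4\}}h_{p-j}h_{p-k}\psi(e^{-i\lambda})\psi(e^{-i\omega}).
\]

Consider the region $|\lambda|>1/p$; the region $|\omega|>1/p$ is symmetric. The braces equal $r_{p-j}(\lambda)+g_{p-j}(\lambda)r_{p-k}(\omega)$, and the average of $|g_{p-j}(\lambda)|^2$ is bounded here. So the first term contributes at most $CL/p$. The second, present only for $d\ge1/4$, contributes at most $Cp^{-4d}\int_{1/p}^\pi\lambda^{-4d}d\lambda\le CL/p$ by \eqref{eq:poisson}.

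Now let $|\lambda|,|\omega|\le1/p$. If $d<1/4$, the average of $|f|^2$ is at most $Cp^{-4d}|\lambda\omega|^{-2d}$, which contributes at most $Cp^{-4d}\int_0^{1/p}\lambda^{-4d}d\lambda\le C/p$. If $d\ge1/4$, Lemma~\ref{lem:pred}(iii) gives
\[
|e^{-ij\lambda}\phi_{p-j}(e^{-i\lambda})/\sigma_{p-j}-h_{p-j}|\le Cp|\lambda|h_{p-j}.
\]
The average of $|f|^2$ is then at most $C+Cp^{2-4d}(\lambda^2+\omega^2)|\lambda\omega|^{-2d}$. By \eqref{eq:poisson} this also contributes at most $C/p$.
\end{proof}

\begin{lemma}\label{lem:means}
We have $|E(\Xi U)|^2+|E(\Delta U)|^2\le CpL/T$. As $p\to\infty$, both $E(U'D)$ and $E(U'D^\circ)$ are $o(\sqrt p)$, uniformly in $T$.
\end{lemma}

\begin{proof}
The covariance of $\eps_s\eps_{s-j}$ and $Z_{t,a}Z_{t,b}$ is $g_{p-a,t-a-s}\,g_{p-b,t-b-s+j}$ plus the same term with $a$ and $b$ exchanged. The absolute sum of the first term over $s$ is at most $c(a,b;a-b+j)$, where
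\[
c(a,b;m)=\sum_i|g_{p-a,i}\,g_{p-b,i+m}|\le1_{\{m=0\}}+|r_{p-b,m}|+|r_{p-a,-m}|+\|r_{p-a}\|_2\|r_{p-b}\|_2 .
\]
So entry $(l',k)$ of $E\{(G-I)U\}$ is bounded by $CT^{-1/2}\sum_j\{c(j,k;2j-k)+c(k,j;k)\}$.

We bound the Euclidean norm in $k$ of each part of this sum. The indicators give at most $\sqrt p$. The terms $|r_{p-j,k-2j}|$ and $|r_{p-j,k}|$ each give at most $\sum_j\|r_{p-j}\|_2\le C\sqrt p$, by Minkowski's inequality. The remaining terms sum over $j$ to at most $C\sqrt p\,\|r_{p-k}\|_2$, which has norm at most $C\sqrt{pL}$. The case $r_m=0$ gives the bound for $\Xi$, and subtraction gives the bound for $\Delta$.

For $\cov(U_{lj},S_{lj})$, take $(a,b)=(0,j)$. The part of the first term with $s=t$ contributes $1/(\sigma_p\sigma_{p-j})$. Since $\var U_{lj}=1$,
\[
|E(U_{lj}D_{lj})|\le C\{(p-j+1)^{-1}+|r_{p,2j}|+\|r_p\|_2\|r_{p-j}\|_2\}.
\]
The sum over $j$ is $O(L)$. Finally let $d\ge1/4$, and let $\psi_i$ be the coefficients of $\psi$. Then $|\cov\{U_{lj},Y(w_l)\}|\le C\sum_i|\psi_i\psi_{i+j}|$, which tends to zero as $j\to\infty$. With \eqref{eq:g} this gives $E(U'\widetilde D)=o(p^{1-2d})=o(\sqrt p)$.
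\end{proof}

\section{The white noise terms}

We use $\beta$ and $\gamma$ for pairs $(l,j)$. Then $U_\beta=\eps'A_\beta\eps$ with $A_\beta$ symmetric, and
\[
\tr A_\beta=0,\qquad 2\tr(A_\beta A_\gamma)=1_{\{\beta=\gamma\}},\qquad\|A_\beta\|\le CT^{-1/2}.
\]
The next lemma uses only these facts and the bound $Cp$ on the dimension. It therefore holds for subvectors of $U$ as well.

\begin{lemma}\label{lem:chaos}
Let $V$ be a vector and $H$ a symmetric matrix with entries in the second Wiener chaos of $\eps$. Put $\mu_H=E(HU)$.
\begin{enumerate}
\item[(a)] $\var(U'V)\le CE|V|^2$, and hence $E|HU|^2\le CE\|H\|_F^2+|\mu_H|^2$.
\item[(b)] $\var(U'HU)\le C(E\|H\|_F^2+|\mu_H|^2+\var\tr H)$.
\item[(c)] $E(U'HU)^2\le CpE\|H\|_F^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\partial_i=\partial/\partial\eps_i$, with adjoint $\partial_i^*=\eps_i-\partial_i$. Multiplication by $U_\beta$ is the operator
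\[
\sum_{i,k}A_\beta(i,k)(\partial_i^*\partial_k^*+2\partial_i^*\partial_k+\partial_i\partial_k).
\]
On chaoses of bounded order, $E(\sum_i\partial_i^*Y_i)^2\le C\sum_iEY_i^2$ and $E|\nabla Y|^2\le CEY^2$. So for any $V$ with entries of order at most four,
\begin{align}
E\Big\{U'V-\sum_\beta\tr(A_\beta\nabla^2V_\beta)\Big\}^2
&\le CE\Big\|\sum_\beta V_\beta A_\beta\Big\|_F^2+CE\Big|\sum_\beta A_\beta\nabla V_\beta\Big|^2\notag\\
&\le C\Big(1+\sum_\beta\|A_\beta\|^2\Big)E|V|^2\le CE|V|^2.\label{eq:ibp}
\end{align}
In the second chaos the Hessians are constant, which proves the first claim in (a). The second follows by applying the first to each row of $H$.

Now take $V=HU$ and write $H_{\beta\gamma}=\eps'J_{\beta\gamma}\eps-\tr J_{\beta\gamma}$ with $J_{\beta\gamma}$ symmetric. The product rule gives
\[
\sum_\beta\tr(A_\beta\nabla^2V_\beta)=\mu_H'U+\tr H+8\eps'M\eps,\qquad M=\sum_{\beta,\gamma}J_{\beta\gamma}A_\beta A_\gamma .
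\]
By the Cauchy--Schwarz inequality, $\|M\|_F^2\le C(p/T)^2E\|H\|_F^2$ and $(\tr M)^2\le C(p^2/T)E\|H\|_F^2$. With \eqref{eq:ibp} and (a), this proves (b). Part (c) follows because $|\mu_H|^2$ and $\var\tr H$ are at most $CpE\|H\|_F^2$.
\end{proof}

Put $M_p=\sum_{l=1}^q\sum_{j=1}^p(U_{lj}^2-1)$, and note that $U_{lj}$ does not depend on $p$. The normal limit below is a weighted analogue of the portmanteau limit in Hong (1996).

\begin{lemma}\label{lem:white}
\begin{enumerate}
\item[(a)] $\|\Xi\|\prec(p/T)^{1/2}$, and $a'\Xi U\prec(p/T)^{1/2}|a|$ for nonrandom vectors $a$.
\item[(b)] We have $\var(U'\Xi U)\le Cp^2/T$. Under (AP), $\var|\Xi U|^2=o(p)$ and
\[
E(U'\Xi U)=\frac{p^2}T\Big\{2\int n^2+o(1)\Big\},\qquad E|\Xi U|^2=\frac{p^2}T\Big\{\int n^2+\frac12\iint K^3+o(1)\Big\}.
\]
\item[(c)] We have $E(M_{p'}-M_p)^4\le C(p'-p)^2$ for $p,p'\le P$. Under (AP), $M_p/\sqrt{2pq}$ differs by $o_P(1)$ from an element of the fourth chaos that converges in law to $\mathcal N(0,1)$.
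\end{enumerate}
\end{lemma}

\begin{proof}
(a) Conjugate a $p\times p$ block of $\Xi$ by the unitary Fourier matrix. Entry $(a,b)$ becomes a centered weighted average of $\widehat\eps_{t,a}\overline{\widehat\eps_{t,b}}$, where $\widehat\eps_{t,a}=p^{-1/2}\sum_j\eps_{t-j}e^{2\pi iaj/p}$. The transfer function of $\widehat\eps_{t,a}$ has squared modulus at most $CF_p(\lambda-2\pi a/p)$. By \eqref{eq:poisson} and \eqref{eq:var} the entry is
\[
O_\prec\big[(p/T)^{1/2}\{1+\operatorname{dist}(a-b,p\mathbb Z)\}^{-1}\big].
\]
Bounding the norm by the largest absolute row or column sum proves the first claim. The second follows from Lemma~\ref{lem:chaos}(a) with $V=\Xi a$, and Lemma~\ref{lem:means}.

(b) \textit{Means.} We have $E(U'\Xi U)=\sum E(U_{lj}U_{l'k}\Xi_{lj,l'k})$. For $j\ne k$, the moment
\[
E(\eps_s\eps_{s-j}\;\eps_t\eps_{t-k}\;\eps_{r-j}\eps_{r-k})
\]
is one if the three pairs of indices form a triangle, and zero otherwise. The triangles are $(s,t)=(r,r)$ and $(s,t)=(r-k,r-j)$. Each contributes $T^{-1}\{\int w_l^2w_{l'}^2+O(p/T)\}$. Each term with $j=k$ is $O(1/T)$. This gives the first mean.

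Splitting fourth moments into pairings and a cumulant, we find that $E|\Xi U|^2$ equals
\[
|\mu_\Xi|^2+E\|\Xi\|_F^2+\sum_{\beta,\gamma,\gamma'}\big\{\cov(\Xi_{\beta\gamma},U_{\gamma'})\cov(\Xi_{\beta\gamma'},U_\gamma)+\operatorname{cum}(\Xi_{\beta\gamma},U_\gamma,\Xi_{\beta\gamma'},U_{\gamma'})\big\}.
\]
The first term is $O(pL/T)$ and the second is $(p^2/T)\{\int n^2+o(1)\}$. Next,
\[
\cov(\Xi_{lj,l'k},U_{l''k'})=T^{-1/2}1_{\{k'=|j-k|\}}\Big\{\int w_lw_{l'}w_{l''}+O(p/T)\Big\}.
\]
The conditions $k'=|j-k|$ and $k=|j-k'|$ hold together exactly when $j=k+k'$, which gives $p(p-1)/2$ triples. Also $\sum_{l,l',l''}(\int w_lw_{l'}w_{l''})^2=\iint K^3$. Each cumulant is a bounded number of traces of products of four matrices of size at most $2T$, two of norm $O(1/T)$ and two of norm $O(T^{-1/2})$. The cumulants therefore sum to $O(p^3/T^2)$. This gives the second mean.

\textit{Variances.} Each entry of $\Xi$ has variance $O(1/T)$, so Lemmas~\ref{lem:means} and~\ref{lem:chaos}(b) bound $\var(U'\Xi U)$. Put $y=\Xi U$, so that $|y|\prec p/\sqrt T$. We have
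\begin{equation}\label{eq:grad}
\tfrac12\nabla|y|^2=\sum_{\beta,\gamma}y_\beta U_\gamma\nabla\Xi_{\beta\gamma}+\sum_\gamma(\Xi y)_\gamma\nabla U_\gamma .
\end{equation}
For a vector $\theta$, let $\mathcal L_\theta$ map $\eps=(\eps_{1-p},\dots,\eps_T)'$ to $(\sum_{l,j}\theta_{lj}w_{lt}\eps_{t-j})_{1\le t\le T}$. Its norm is at most $C\max_l\sup_\lambda|\sum_j\theta_{lj}e^{ij\lambda}|$, and up to a constant the supremum may be taken over $O(p)$ points. Thus $\|\mathcal L_U\|\prec\sqrt p$, and $\|\mathcal L_y\|\prec p/\sqrt T$ by (a). The first sum in \eqref{eq:grad} is $T^{-1}(\mathcal L_y'\mathcal L_U+\mathcal L_U'\mathcal L_y)\eps$, so its norm is $O_\prec(p^{3/2}/T)$.

Up to bounded weights, $\sqrt T\sum_\gamma\theta_\gamma\nabla U_\gamma$ is a sum of convolutions of the blocks of $\theta$, or their reversals, with the finite sequences $(\eps_t)$ and $(w_{lt}\eps_t)$. The Fourier transforms of these sequences have supremum $O_\prec(\sqrt T)$. So the second sum has norm at most $O_\prec(1)|\Xi y|\prec p^{3/2}/T$. The Gaussian Poincar\'e inequality now gives $\var|y|^2\le C_\eta T^\eta p^3/T^2$ for every $\eta>0$, and this is $o(p)$ for small $\eta$.

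(c) Lemma~\ref{lem:chaos}(a) gives $\var(M_{p'}-M_p)\le C|p'-p|$, and hypercontractivity gives the fourth moment bound. Now restrict all indices to $l\ge1$. The variable $M_p$ has components in the second and fourth chaoses. The former has matrix $4\sum A_\beta^2$, whose Frobenius norm is $O(p/\sqrt T)$. So this component and its gradient are $o(\sqrt p)$ in $L^4$. Moreover,
\[
|\nabla M_p|^2=8|U|^2+16\,U'HU,\qquad H_{\beta\gamma}=\eps'A_\beta A_\gamma\eps-\tr(A_\beta A_\gamma),
\]
and $E\|H\|_F^2\le Cp^2/T$. By Lemma~\ref{lem:chaos}(a) and (c), $|\nabla M_p|^2/(2pq)\to4$ in $L^2$. The fourth chaos component $\xi_T$ of $M_p/\sqrt{2pq}$ thus satisfies $|\nabla\xi_T|^2\to4$ in $L^2$, and $E\xi_T^2=E|\nabla\xi_T|^2/4\to1$. For a sequence in the fourth chaos these two conditions imply convergence to $\mathcal N(0,1)$ (Nualart and Ortiz-Latorre, 2008, Theorem 4).
\end{proof}

\section{Proofs of the main results}

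Lemmas~\ref{lem:pert}--\ref{lem:white} give
\begin{equation}\label{eq:bounds}
\begin{gathered}
\|G-I\|\prec\delta,\qquad |U|^2-(q+1)p\prec\sqrt p,\qquad |D|\prec\sqrt\rho,\qquad |D^\circ|\prec1,\\
|\Xi U|\prec p/\sqrt T,\qquad|\Delta U|\prec\delta,\qquad U'\Delta U\prec\delta\sqrt p .
\end{gathered}
\end{equation}
We work on the event, of probability tending to one, that $\|G-I\|\le1/2$ for all $p\le P$. There $S'G^{-1}S=(q+1)p+O_\prec(\sqrt{p\rho}+\rho+\delta p)$. By \eqref{eq:rss} and the bound on $N_{00}$, for each fixed $q\ge0$,
\begin{equation}\label{eq:rough}
\frac{\RSS_{p,q}}{T\sigma_p^2}=\frac1T\sum_t\eps_t^2-\frac{(q+1)p}T+O_\prec\Big\{\delta\Big(\frac1p+\frac pT\Big)\Big\}.
\end{equation}
We may therefore also assume that all these ratios, and $T^{-1}\sum_t\eps_t^2$, lie in $[1/2,2]$.

Consider a model lying between the constant coefficient model and \eqref{eq:model}, with residual sum of squares $\RSS_{p,0}-\sigma_p^2W$. Then $0\le W\prec p+\rho$. Using \eqref{eq:rough} and $T^{-1/2}\le C\delta/\sqrt p$, we can expand its likelihood ratio statistic as
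\begin{equation}\label{eq:log}
-T\log\Big(1-\frac{\sigma_p^2W}{\RSS_{p,0}}\Big)=W+\frac{pW+W^2/2}T+W\,O_\prec\Big\{\delta\Big(\frac pT+\frac1{\sqrt p}\Big)\Big\}.
\end{equation}

Write $Q(s)=s'G^{-1}s$, and let $Q_0(s)$ be the same form computed from the block $l=0$ alone. A superscript $+$ denotes the coordinates with $l\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $(D_*,\rho_*)$ be $(D,\rho)$ or $(D^\circ,L)$, and put $H=\Xi+\Delta$. Since $U+D_*=GU+(D_*-HU)$,
\[
Q(U+D_*)=|U|^2-U'HU+2U'D_*+(D_*-HU)'G^{-1}(D_*-HU).
\]
We apply \eqref{eq:bounds}, noting that $|D_*|\,|\Xi U|\prec\delta\sqrt p$. This gives
\begin{equation}\label{eq:Q}
Q(U+D_*)=|U|^2-U'\Xi U+|\Xi U|^2+|D_*|^2+2U'D_*+O_\prec\{\delta(\sqrt p+\rho_*+p^2/T)\}.
\end{equation}
By Lemmas~\ref{lem:means} and~\ref{lem:chaos}(a), $U'D_*=o(\sqrt p)+O_P(\sqrt{\rho_*})=o_P(\sqrt p+\rho_*)$. We use Lemma~\ref{lem:white}(b) and subtract the case $q=0$, in which $n=K=1$. The result is
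\begin{equation}\label{eq:diff}
(Q-Q_0)(U+D_*)=pq+M_p+|D_*^+|^2-\Big(c_w+q+\frac{q^2}2\Big)\frac{p^2}T+o_P\Big(\sqrt p+\rho_*+\frac{p^2}T\Big).
\end{equation}

For $\Lambda$ we have $W=(Q-Q_0)(U+D)=pq+o_P(p)+O_P(\rho)$. Hence $(pW+W^2/2)/T=(q+q^2/2)p^2/T+o_P(\rho+p^2/T)$. Also $|D^+|^2=|\widetilde D^+|^2+O_P(\sqrt{\ell L}+L)$, and $L=o(\sqrt p)$. So \eqref{eq:log} yields
\begin{equation}\label{eq:main}
\Lambda=pq+M_p+|\widetilde D^+|^2-c_wp^2/T+o_P(\sqrt p+\ell+p^2/T).
\end{equation}
The expansion of $\Lambda^S$ follows from $\Lambda^S=T(1-e^{-\Lambda/T})$.

For $d<1/4$ we have $\widetilde D=0$. For $d\ge1/4$, Lemma~\ref{lem:pred}(ii) gives
\begin{equation}\label{eq:pole}
|\widetilde D^+|^2=h_p^2\sum_{m<p}h_m^2\sum_{l=1}^qY(w_l)^2=\frac{\{1+o(1)\}\,\Gamma(1-d)^4\,p^{1-4d}}{(1-2d)\,\Gamma(1-2d)^4\,\psi_*(1)^4}\sum_{l=1}^qY(w_l)^2 .
\end{equation}
The function $|\psi|^2-\psi_*(1)^2|1-e^{i\lambda}|^{-2d}$ has $L^1$ modulus of continuity of order $\nu$. Its Fourier coefficients are therefore $O(k^{-\nu})=o(k^{2d-1})$, and so
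\[
\cov(X_0,X_k)\sim C_dk^{2d-1},\qquad C_d=\frac{\psi_*(1)^2\,\Gamma(1-2d)}{\Gamma(d)\Gamma(1-d)}.
\]
For $d>1/4$ this implies that $C_d^{-1}T^{-2d}\sum_{t\le Tu}(X_t^2-EX_t^2)$ converges weakly to $\mathcal R(u)$ (Taqqu, 1975). Summation by parts gives $C_d^{-1}T^{1/2-2d}Y(w_l)\to\zeta_l$ in law, jointly in $l$. Each $\zeta_l$ is a nonzero element of a second chaos, and so has no atom.

For $d=1/4$, we have $\cov\{Y(w_l),Y(w_{l'})\}=4C_d^2\{1_{\{l=l'\}}+o(1)\}\log T$. The covariance matrix of $X_1,\dots,X_T$ has norm $O(\sqrt T)$. A linear combination of the $Y(w_l)$ is thus a Gaussian quadratic form with bounded eigenvalues and diverging variance, and it is asymptotically normal.

In both cases $R_T=|\widetilde D^+|^2/\ell\to R$ in law. For the joint limit we use Nourdin and Rosi\'nski (2014, Theorem 4.7). If a sequence in one chaos has a Gaussian limit, and a vector sequence in a lower chaos has a limit whose marginals are determined by their moments, then they converge jointly to independent limits. This applies to $\xi_T$ and the normalized $Y(w_l)$, since second chaos laws have an exponential moment.

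Finally put $w=(w_0,\dots,w_q)'$. From $\int n=q+1$ and $\int K(u,v)^2dv=n(u)$ we get
\[
c_w=\frac12\int\{n(u)-q-1\}^2du+\frac14\iint K(u,v)^2|w(u)-w(v)|^2\,du\,dv .
\]
The kernel $K$ is positive near the diagonal, and $w$ is continuous and not constant. Hence $c_w>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
If $x>0$ then $\ell=o(T^{1/3})=o(\sqrt p)$, so $y=0$. Since $\chi^2_{1-\alpha;pq}=pq+\sqrt{2pq}\,\{z_\alpha+o(1)\}$, Theorem~\ref{thm:exp} gives \eqref{eq:size}. This limit is below $\alpha$ if $x>0$ and above $\alpha$ if $y>0$. Passing to subsequences, the rejection probability tends to $\alpha$ if and only if $p\ll T^{2/3}$ and $\ell\ll\sqrt p$. The last condition is the stated lower bound on $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nic}]
(a) By \eqref{eq:rough}, uniformly over the candidates,
\[
2T\,\NIC(p,q')-T\log\Big(\frac1T\sum_t\eps_t^2\Big)=T\log\sigma_p^2+(q'+1)p+o_P(T/p+p).
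\]
Since $d>0$ and $\sigma_p$ is nonincreasing, Lemma~\ref{lem:pred}(i) gives $\log\sigma_p^2\asymp1/p$ for all $p\ge1$. The right side is therefore $\{1+o_P(1)\}\{T\log\sigma_p^2+(q'+1)p\}$ uniformly, and its minimizers are of order $\sqrt T$. At $p=s\sqrt T$ it equals $\sqrt T\{d^2/s+(q'+1)s+o_P(1)\}$, uniformly for $s$ in compact subsets of $(0,\infty)$. This function has its unique minimum at $q'=q_0$ and $s=d/\sqrt{q_0+1}$.

(b) Let $\mathcal I$ be the set of integers in $[c\sqrt T/2,2c\sqrt T]$. For $p\in\mathcal I$, the terms $U'\Xi U$, $|\Xi U|^2$, $|D^\circ|$ and $(pW+W^2/2)/T$ are $O_\prec(1)$. Also $U'D_*-E(U'D_*)\prec\sqrt{\rho_*}$, and $\sqrt{\rho_*}\le CT^{-1/8}(\sqrt p+\rho_*)$. It follows from \eqref{eq:log} and \eqref{eq:Q} that the remainders in \eqref{eq:diff} and \eqref{eq:main} are uniform over $\mathcal I$. Moreover $\Lambda-\Lambda^S\prec1$ there.

Put $p_c=\lfloor c\sqrt T\rfloor$. The fourth moment bound of Lemma~\ref{lem:white}(c) and the maximal inequality of Billingsley (1968, Theorem 12.2) give, for small $\eta$,
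\[
\Pr\Big(\max_{|p-p_c|\le\eta p_c}|M_p-M_{p_c}|>s\sqrt{p_c}\Big)\le C\eta^2/s^4 .
\]
Hence $M_{\widehat p}-M_{p_c}=o_P(\sqrt{p_c})$. In \eqref{eq:pole} the variables $Y(w_l)$ do not depend on $p$, and the $o(1)$ term is nonrandom. So the rejection probability at $\widehat p$ has the same limit as at $p_c$. At $p_c$ we have $x=0$, while $y$ equals $0$, $1/c$ or $\infty$ according as $d<3/8$, $d=3/8$ or $d>3/8$. The result follows from \eqref{eq:size}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
Let $h=(h_{p-1},\dots,h_0)'$. When $\sum_j\theta_{lj}Z_{t,j}$ is written in terms of lagged values, its coefficients sum to $h'\theta_l$. So model \eqref{eq:constrained} corresponds to the subspace $\mathcal V=\{\theta:h'\theta_l=0\text{ for }l\ge1\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and $\Pi_0$ the projection onto the block $l=0$. By the definitions of $\widetilde D$ and $\widetilde\Delta$,
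\[
(\Pi-\Pi_0)\widetilde D=0,\qquad(\Pi-\Pi_0)\widetilde\Delta=0 .
\]
Put $Q_{\mathcal V}(s)=\max_{\theta\in\mathcal V}(2\theta's-\theta'G\theta)$, which depends only on $\Pi s$. For $\Lambda^\nabla$ we have $W=(Q_{\mathcal V}-Q_0)(S)$.

We first remove the part of $\widetilde D$ in the block $l=0$. For $\theta^0$ in that block, replacing $s$ by $s-G\theta^0$ changes $Q_{\mathcal V}$ and $Q_0$ by the same amount. Choose $\theta^0$ with $\Pi_0G\theta^0=\Pi_0\widetilde D$, so that $|\theta^0|\le2|\widetilde D|$. Then
\[
\Pi(S-G\theta^0)=\Pi(U+D^\circ)-(\Pi-\Pi_0)(\Xi+\Delta^\circ)\theta^0 .
\]
The last vector has norm $O_\prec\{(p/T)^{1/2}\rho^{1/2}\}=O_\prec(\delta)$. Therefore
\[
W=(Q_{\mathcal V}-Q_0)(U+D^\circ)+O_\prec(\delta\sqrt p).
\]

Next we remove the constraint. By \eqref{eq:bounds},
\begin{equation}\label{eq:theta}
\widehat\theta:=G^{-1}(U+D^\circ)=U-\Xi U+G^{-1}D^\circ+O_\prec\{\delta(1+p/\sqrt T)\}.
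\end{equation}
The projection $I-\Pi$ is nonrandom and has rank $q$. With Lemma~\ref{lem:white}(a) we get
\begin{align*}
0\le(Q-Q_{\mathcal V})(U+D^\circ)&=\min_{\theta\in\mathcal V}(\theta-\widehat\theta)'G(\theta-\widehat\theta)\le2|(I-\Pi)\widehat\theta|^2\\
&\le C|(I-\Pi)U|^2+C|D^\circ|^2+O_\prec\{\delta^2(1+p^2/T)\}.
\end{align*}
The first two terms have mean $O(L)$. So \eqref{eq:diff} with $D_*=D^\circ$ gives
\[
W=pq+M_p-(c_w+q+q^2/2)p^2/T+o_P(\sqrt p+p^2/T),
\]
and \eqref{eq:log} gives the expansion. The loss of $q$ degrees of freedom changes the critical value by $o(\sqrt p)$, so the statement about the level follows as in Corollary~\ref{cor:window}.

For $p\in\mathcal I$, the two terms of mean $O(L)$ are $O_\prec(1)$. The expansion is thus uniform over $\mathcal I$, and a random order is handled as in Theorem~\ref{thm:nic}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
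Apply to $X^\dagger$ the filters that define $Z_{t,j}$, and mark the resulting quantities by a dagger. Identity \eqref{eq:rss} is algebraic and still holds. By Lemma~\ref{lem:pred}(iv) and the Lipschitz condition,
\[
Z_{t,j}^\dagger=Z_{t,j}+\vartheta\sum_kb_k(t/T)Z_{t-k,j}+\vartheta e_{t,j},\qquad Ee_{t,j}^2\le Cp^2/T^2 .
\]
For each $0\le k\le k_0$, the matrix $T^{-1/2}(Z_{t-k,j})_{t,j}$ has norm $O_P(1)$, by \eqref{eq:bounds} and stationarity. The matrix $T^{-1/2}(e_{t,j})$ has Frobenius norm $O_P(p^{3/2}/T)$. Hence $\|G^\dagger-G\|=O_P(\vartheta)$. Also, up to a vector of norm $O_P\{p^{7/4}/T+(p/T)^{1/2}\}=o_P(1)$,
\[
S_{lj}^\dagger-S_{lj}=\frac{p^{1/4}}T\sum_k\sum_tw_{lt}b_k(t/T)\,(Z_{t-k,0}Z_{t,j}+Z_{t,0}Z_{t-k,j}).
\]

By \eqref{eq:poisson}, \eqref{eq:var} and \eqref{eq:g}, the variances of the right side sum to $O\{\sqrt p\,(p+\ell)/T\}=o(1)$. For the means, note that $Z_{t-k,0}-Z_{t,k}$ and $Z_{t,0}-\eps_t$ have variance $O(1/p)$. By Bessel's inequality, the vectors with entries $E(Z_{t-k,0}Z_{t,j})-1_{\{j=k\}}$ and $E(Z_{t,0}Z_{t-k,j})$, $1\le j\le p$, have norm $O(p^{-1/2})$. Thus
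\[
|S^\dagger-S-\mu|=o_P(1),\qquad\mu_{lk}=p^{1/4}\,1_{\{k\le k_0\}}\int w_lb_k .
\]

Take $\theta^0$ as in the previous proof. Since $\vartheta|\theta^0|=O_P(\delta)$, the vector $\Pi(S^\dagger-G^\dagger\theta^0)$ is within $o_P(1)$ of $\Pi(U+D^\circ+\mu)$. Replacing $G^\dagger$ by $G$ in the quadratic forms then costs $O_P(\vartheta p)=o_P(\sqrt p)$. We have $|(I-\Pi)\mu|=o(1)$, because $h_{p-k}^2/|h|^2=O(1/p)$ for fixed $k$. As before, $Q_{\mathcal V}$ may therefore be replaced by $Q$ at a cost of $o_P(\sqrt p)$.

By \eqref{eq:theta} and $p=O(\sqrt T)$, we have $\mu'\widehat\theta=O_P(p^{1/4}\sqrt L)$. So
\[
Q(U+D^\circ+\mu)=Q(U+D^\circ)+|\mu|^2+o_P(\sqrt p),
\]
and likewise for $Q_0$. By \eqref{eq:diff}, $W^\dagger=pq+M_p+|\mu^+|^2+o_P(\sqrt p)$. Finally,
\[
\RSS_{p,0}^\dagger/(T\sigma_p^2)=1+O_P\{\vartheta+(p+\rho)/T+\delta/\sqrt p\}=1+o_P(p^{-1/2}).
\]
Hence $\Lambda^\nabla=W^\dagger+o_P(\sqrt p)$, which proves the first claim. If $\ell\ll\sqrt p$ then $|D|=o_P(p^{1/4})$. The same argument then applies to $\Lambda$, with $\theta^0=0$, $\Pi=I$ and $D$ in place of $D^\circ$.
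\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
A causal least squares fit is the null maximum likelihood estimate under the link. At this point the Jacobian of the link is invertible and does not depend on $t$. So the derivatives of the regression function span the same space as the regressors $w_{lt}X_{t-j}$. The score statistic is the squared length of the projection of the null residuals on this space, divided by $\RSS_{p,0}/T$. This is $\Lambda^S$.

For causality take $q=0$. The fitted polynomial satisfies
\[
\widehat\phi(e^{i\lambda})/\phi_p(e^{i\lambda})=1-T^{-1/2}a(\lambda)'G^{-1}S,\qquad a_j(\lambda)=\frac{\sigma_pe^{ij\lambda}\phi_{p-j}(e^{i\lambda})}{\sigma_{p-j}\phi_p(e^{i\lambda})}.
\]
By Lemma~\ref{lem:pred}(iii), $|a(\lambda)|\le C\sqrt p$ and $a$ has Lipschitz constant $O(p^{3/2})$. A polynomial grid therefore gives $\sup_\lambda|a(\lambda)'U|\prec\sqrt p$. Since $G^{-1}S=U+G^{-1}(D-\Xi U-\Delta U)$,
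\[
\sup_\lambda|\widehat\phi/\phi_p-1|\le O_\prec(\delta)+C(p/T)^{1/2}|\Xi U|.
\]
The last term is $O_P(p^{3/2}/T)$, and it is $O_\prec(T^{-1/4})$ for $p\in\mathcal I$. In both cases of the lemma, Rouch\'e's theorem shows that with probability tending to one $\widehat\phi$ has no zeros in the closed unit disk.
\end{proof}

\section*{References}
\small
\begin{description}
\setlength{\itemsep}{0pt}
\item Barndorff-Nielsen, O. and Schou, G. (1973). On the parametrization of autoregressive models by partial autocorrelations. \textit{J. Multivariate Anal.} 3, 408--419.
\item Berk, K. N. (1974). Consistent autoregressive spectral estimates. \textit{Ann. Statist.} 2, 489--502.
\item Billingsley, P. (1968). \textit{Convergence of Probability Measures}. Wiley.
\item Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. \textit{Ann. Statist.} 25, 1--37.
\item Ding, X. and Zhou, Z. (2023). Auto-regressive approximations to non-stationary time series, with inference and applications. \textit{Ann. Statist.} 51. arXiv:2112.00693.
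\item Ganguly, S. and Craigmile, P. F. (2021). Modeling nonstationary time series using locally stationary basis processes. arXiv:2106.03533.
\item Gupta, A. and Seo, M. H. (2023). Robust inference on infinite and growing dimensional time-series regression. \textit{Econometrica} 91, 1333--1361.
\item He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. \textit{Biometrika} 108, 741--748.
\item Hong, Y. (1996). Consistent testing for serial correlation of unknown form. \textit{Econometrica} 64, 837--864.
\item Hosking, J. R. M. (1981). Fractional differencing. \textit{Biometrika} 68, 165--176.
\item Hosking, J. R. M. (1996). Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. \textit{J. Econometrics} 73, 261--284.
\item Inoue, A. (2002). Asymptotic behavior for partial autocorrelation functions of fractional ARIMA processes. \textit{Ann. Appl. Probab.} 12, 1471--1491.
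\item Kay, S. (2008). A new nonstationarity detector. \textit{IEEE Trans. Signal Process.} 56, 1440--1451.
\item Nourdin, I. and Rosi\'nski, J. (2014). Asymptotic independence of multiple Wiener--It\^o integrals and the resulting limit laws. \textit{Ann. Probab.} 42, 497--526.
\item Nualart, D. and Ortiz-Latorre, S. (2008). Central limit theorems for multiple stochastic integrals and Malliavin calculus. \textit{Stochastic Process. Appl.} 118, 614--628.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \textit{Ann. Statist.} 16, 356--366.
\item Poskitt, D. S. (2007). Autoregressive approximation in nonstandard situations: the fractionally integrated and non-invertible cases. \textit{Ann. Inst. Statist. Math.} 59, 697--725.
\item Preu{\ss}, P. and Vetter, M. (2013). Discriminating between long-range dependence and non-stationarity. \textit{Electron. J. Stat.} 7, 2241--2297.
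\item Rudoy, D., Quatieri, T. F. and Wolfe, P. J. (2011). Time-varying autoregressions in speech: detection theory and applications. \textit{IEEE Trans. Audio Speech Lang. Process.} 19. arXiv:0911.1697.
\item Said, S. E. and Dickey, D. A. (1984). Testing for unit roots in autoregressive-moving average models of unknown order. \textit{Biometrika} 71, 599--607.
\item Sen, K., Preu{\ss}, P. and Dette, H. (2016). Measuring stationarity in long-memory processes. \textit{Statist. Sinica} 26. arXiv:1303.3482.
\item Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. \textit{Ann. Statist.} 8, 147--164.
\item Taqqu, M. S. (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. \textit{Z. Wahrsch. verw. Gebiete} 31, 287--302.
\end{description}

\end{document}
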